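# A short convergence proof for greedy sparse minimization under a restricted Lipschitz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bound of Dupé and Anthoine for GraSP, the extension of CoSaMP to smooth cost functions, under their restricted Lipschitz dual gradient condition $\delta_{4K}\le(2\sqrt3-3)/3$. Besides the triangle inequality, the proof relies on one elementary fact: truncation at most doubles the distance to a sparse vector. Applied twice, it gives a single inequality covering a whole iteration. We recover the rate $1/2$ and the constant $8/(1-\delta_{4K})^2$, and obtain geometric convergence up to an error term whenever $\delta_{4K}<1/4$. The published formula needs two corrections, an iteration index and a normalization of the gradient. We prove the corrected formula and show by examples that it fails without either correction.

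**Keywords** Sparsity, greedy methods, CoSaMP, GraSP, hard thresholding.

## 1 Introduction

In this paper, we revisit the convergence of a greedy method that minimizes a smooth function $f$ over the vectors with at most $K$ non-zero entries. The method is GraSP [2], a nonlinear version of CoSaMP [3]. Dupé and Anthoine [1] applied it to Poisson denoising. Their main result, [1, Theorem 6], bounds its error when the gradient step $\mathbf I-\frac1\beta\nabla f$ is a strong enough contraction on sparse vectors.

The usual analysis of these algorithms goes back to Needell and Tropp [3], who prove one lemma for each of four stages: identification, support merger, estimation and pruning. Foucart [4] (see also [5, Theorem 6.27]) gave a more economical argument for least squares, whose constants were later improved in [6, 7]. General cost functions have been treated through restricted Hessians or restricted strong convexity [2, 8, 9], and Dupé and Anthoine developed their own approach further in [10, 11].

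Foucart's argument is the simplest of those we know, and the closest to ours. It first bounds the part of the solution missed by the selected support, by comparing the gradient on two differences of index sets. It then estimates the intermediate minimizer, and combines the estimates through orthogonal splittings and a quadratic inequality. By contrast, Iterative Hard Thresholding can be analyzed in a few lines, because truncation at most doubles the distance to a sparse vector [12].

Here, we show that this last fact also suffices for GraSP. We make two contributions: i) we prove the bound of [1], with its hypothesis and its constants, without comparing index sets, estimating the intermediate minimizer separately, or solving a quadratic inequality; ii) we show that the formula printed in [1] is false in two respects, so that the two corrections made in our statement are needed.

Section 2 fixes the notation and proves the truncation inequality. Section 3 contains the algorithm, the theorem and its proof. In Section 4, we compare the statement and the proof with earlier ones. Section 5 gives the two counterexamples.

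## 2 Minimizing a smooth function under sparsity constraint

### 2.1 Sparse vectors

We work in $\mathcal H=\mathbb R^n$ with the Euclidean norm $\|\cdot\|$. The entries of a vector $w$ are written $w[i]$, and $w$ is *$k$-sparse* if its support $\operatorname{supp}(w)$ has at most $k$ elements. For an index set $\mathcal S$, the vector $w|_{\mathcal S}$ equals $w$ on $\mathcal S$ and zero elsewhere. It is the point nearest to $w$ among the vectors supported in $\mathcal S$.

Given a differentiable function $f:\mathcal H\to\mathbb R$, not assumed convex, we consider the problem

$$\min_{a\in\mathcal H} f(a)\quad\text{s.t. } a \text{ is } K\text{-sparse}. \tag{1}$$

Let $a^*$ be a solution. Changing a non-zero entry of $a^*$ preserves the constraint, so

$$\nabla f(a^*)\ \text{ vanishes on }\operatorname{supp}(a^*). \tag{2}$$

### 2.2 Truncation

A *truncation* $w_k$ keeps $k$ entries of $w$ of largest magnitude and sets the others to zero (if $k\ge n$, then $w_k=w$). Ties are broken arbitrarily. Thus $w_k$ is a $k$-sparse vector nearest to $w$. We write $\|w\|_k=\|w_k\|$. The next inequality is classical [3, 12].

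**Proposition 1** (Truncation at most doubles the error). *If $v$ is $k$-sparse, then $\|w_k-v\|\le2\|w-v\|$ for every $w\in\mathcal H$.*

*Proof.* We have $\|w_k-v\|\le\|w_k-w\|+\|w-v\|$ and $\|w_k-w\|\le\|v-w\|$. ∎

## 3 Convergence of the greedy algorithm

We study the following procedure from [2], which is Algorithm 1 of [1].

---

**Algorithm 1:** GraSP for Problem (1).

Set $\hat a^0=0$. For $t=0,1,2,\dots$:

1. $g=\nabla f(\hat a^t)$;
2. $\mathcal G=\operatorname{supp}(g_{2K})$;
3. $\mathcal S=\mathcal G\cup\operatorname{supp}(\hat a^t)$;
4. let $z$ minimize $f$ among the vectors supported in $\mathcal S$;
5. $\hat a^{t+1}=z_K$.

---

The hypothesis uses two constants introduced in [1]. Call $(p,q)$ a *$k$-pair* if $\operatorname{supp}(p)\cup\operatorname{supp}(q)$ has at most $k$ elements.

**Definition 2** (Restricted Lipschitz gradient [1]). *A number $\beta_k>0$ is a restricted Lipschitz constant of order $k$ for $\nabla f$ if $\|\nabla f(p)-\nabla f(q)\|\le\beta_k\|p-q\|$ for all $k$-pairs $(p,q)$.*

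**Definition 3** (Restricted Lipschitz dual gradient [1]). *Given such a $\beta_k$, let $\delta_k\ge0$ be the least number such that, for all $k$-pairs $(p,q)$,*

$$\big\|(\mathbf I-\tfrac1{\beta_k}\nabla f)(p)-(\mathbf I-\tfrac1{\beta_k}\nabla f)(q)\big\|\le\delta_k\|p-q\|. \tag{3}$$

If $\delta_{4K}<1$, then (3) makes $f$ strongly convex on each coordinate subspace of dimension at most $4K$, so step 4 is well defined.

**Theorem 4.** *Let $a^*$ be a solution of Problem (1). Write $\beta=\beta_{4K}$, $\delta=\delta_{4K}$ and $\varepsilon=\|\nabla f(a^*)\|_{3K}/\beta$. If $\delta<1/4$, then $\rho=2\delta/(1-2\delta)<1$, and the iterates of Algorithm 1 satisfy, for all $t\ge0$,*

$$\|\hat a^{t+1}-a^*\|\le\rho\,\|\hat a^t-a^*\|+\frac{4\varepsilon}{1-2\delta},\qquad \|\hat a^{t}-a^*\|\le\rho^t\,\|\hat a^0-a^*\|+\frac{4\varepsilon}{1-4\delta}. \tag{4}$$

*In particular, if $\delta\le(2\sqrt3-3)/3$, then*

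$$\|\hat a^{t+1}-a^*\|\le\frac{\|\hat a^t-a^*\|}{2}+\frac{8\varepsilon}{(1-\delta)^2},\qquad \|\hat a^{t}-a^*\|\le\frac{\|\hat a^0-a^*\|}{2^t}+\frac{8\varepsilon}{(1-\delta)^2}. \tag{5}$$

*Proof.* Fix an iteration. Put $a=\hat a^t$, $T=\frac1\beta\nabla f$ and $\mathcal U=\mathcal S\cup\operatorname{supp}(a^*)$. The sets $\mathcal S$ and $\mathcal U$ have at most $3K$ and $4K$ elements. For $p$ supported in $\mathcal U$, define

$$r(p)=p-a^*-T(p)|_{\mathcal U}=\big[(\mathbf I-T)(p)-(\mathbf I-T)(a^*)\big]\big|_{\mathcal U}-T(a^*)|_{\mathcal U}.$$

By (2), the last vector is supported in $\mathcal S$, so its norm is at most $\varepsilon$. Hence (3) gives

$$\|r(p)\|\le\delta\|p-a^*\|+\varepsilon. \tag{6}$$

We now compare $a^*$, $z$ and $z_K$ with the $K$-sparse vector $b=a^*|_{\mathcal S}$.

The vector $h=g_{2K}/\beta$ is a truncation of $T(a)$ supported in $\mathcal U$, so it is also a truncation of $T(a)|_{\mathcal U}$. Since $a-h$ is supported in $\mathcal S$, it is no closer to $a^*$ than $b$ is. Since $a-a^*$ is $2K$-sparse, Proposition 1 yields

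$$\|b-a^*\|\le\|(a-a^*)-h\|\le2\|r(a)\|. \tag{7}$$

By step 4, $T(z)$ vanishes on $\mathcal S$, so $z-b=r(z)|_{\mathcal S}$. Using Proposition 1 again,

$$\|z_K-b\|\le2\|z-b\|\le2\|r(z)\|. \tag{8}$$

Let $M=\max\{\|z-a^*\|,\|z_K-a^*\|\}$. The triangle inequality through $b$, followed by (6), gives

$$M\le2\|r(a)\|+2\|r(z)\|\le2\delta\|a-a^*\|+2\delta M+4\varepsilon. \tag{9}$$

Solving for $M$ proves the first bound of (4). The second follows by summing a geometric series, since $(1-2\delta)(1-\rho)=1-4\delta$.

Finally, $\delta\le(2\sqrt3-3)/3$ means $3\delta^2+6\delta\le1$. This implies $\delta\le1/6$, hence $\rho\le1/2$. It also implies $(1-\delta)^2\le2(1-4\delta)$, hence both error terms in (4) are at most $8\varepsilon/(1-\delta)^2$. This proves (5). ∎

## 4 Discussion

Let us first compare the statements. Under the hypothesis $\delta_{4K}\le(2\sqrt3-3)/3$, the inequality printed in [1, Eq. (15)] is

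$$\|\hat a^{i+1}-a^*\|\le\frac{\|\hat a^i-a^*\|}{2^i}+\frac{8\|\nabla f(a^*)\|_{3K}}{(1-\delta_{4K})^2}. \tag{10}$$

We read $\|\cdot\|_{3K}$ as the norm of the $3K$ largest entries, which is the quantity used in [2, Theorem 1]. Formula (10) differs from (5) in two ways.

i) *The gradient is not divided by $\beta_{4K}$.* Multiplying $f$ and $\beta_{4K}$ by a small positive constant changes neither the iterates nor $\delta_{4K}$, yet it makes the last term of (10) arbitrarily small. A normalization such as $\beta_{4K}=1$ must therefore be understood. Whenever $\beta_{4K}\ge1$, the error term in (5) is at most the printed one.

ii) *The factor $2^{-i}$ multiplies the previous error instead of the initial one.* This mixes the one-step bound with its iterated form. Both forms are proved in (5).

Section 5 shows that each of these two points is enough to make (10) false.

Let us now compare the proofs. Several of our ingredients are borrowed. Proposition 1 is the pruning argument of [3], and its use on a union of supports comes from [12]. Comparing $z$ and $z_K$ with $a^*|_{\mathcal S}$, as in (8), is the nonlinear form of a step of Foucart [4, 5]. Projections are used to analyze the selection step in [8, 13], and a link between the merged support and a thresholded gradient step is noted in [2].

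The simplification lies in (7) and (9). In (7), the test point $a-h$ turns identification and support merger into another instance of the pruning inequality. In (9), the errors before and after pruning obey the same bound, so one linear rearrangement replaces the estimation lemma and the recombination of the stages. The contraction hypothesis enters only through (6), and no Hessian or Bregman divergence appears.

The proof of [1] is deferred to a technical report. We have not been able to consult that report or the proofs in [10, 11], so our comparison is with the other analyses cited. We also do not seek the best threshold: for least squares, the longer argument of [6] reaches a restricted isometry constant $\delta_{4K}<1/2$.

Two extensions follow from the same lines. First, step 4 may be inexact. If $z$ is supported in $\mathcal S$ and $\|T(z)|_{\mathcal S}\|\le\tau$, then $\|z-b\|\le\|r(z)\|+\tau$, and Theorem 4 holds with $\varepsilon+\tau/2$ in place of $\varepsilon$.

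Second, as anticipated in [1], $T$ need not be a gradient. Suppose that $\mathbf I-T$ is $\delta$-Lipschitz on $4K$-pairs with $\delta<1/4$. Run the algorithm with $T$ in place of $\nabla f$, letting step 4 return a vector $z$ supported in $\mathcal S$ with $T(z)|_{\mathcal S}=0$. Then (6), and hence (4), holds for every $K$-sparse vector $a^*$, with $\varepsilon=\|T(a^*)\|_{4K}$.

## 5 Counterexamples

In this section, we give two strongly convex quadratic functions that satisfy the hypothesis of [1] and violate (10). They play no role in the proof of Theorem 4.

**Example 5** (The normalization is needed). Take $n=2$, $K=1$, $c=1/100$ and

$$f(a)=\frac c2\Big[(a[1]-1)^2+\tfrac9{10}\big(a[2]-\tfrac{21}{20}\big)^2\Big].$$

Here $\beta_4=c$ and $\delta_4=1/10$. Since $\frac9{10}(\frac{21}{20})^2<1$, the unique solution of (1) is $a^*=(1,0)$.

Starting from either $0$ or $(0,\frac{21}{20})$, an iteration has $\mathcal S=\{1,2\}$ and $z=(1,\frac{21}{20})$. Hence $\hat a^t=(0,\frac{21}{20})$ and $\|\hat a^t-a^*\|=1.45$ for all $t\ge1$. The last term of (10) equals $28c/3<0.1$, and the term before it is at most $1$. So (10) fails for every $i$. For the same reason, both bounds of (5) would fail without the factor $1/\beta$ in $\varepsilon$.

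**Example 6** (The index must be changed). Take $K=32$, $\eta=2^{-7}$ and $\theta=2^{-8}$. A vector consists of $32$ blocks $(u_j,v_j)\in\mathbb R\times\mathbb R^{64}$. With $\mathbf 1\in\mathbb R^{64}$ the vector of ones, let

$$f=\sum_{j=1}^{32}\Big[\tfrac12(u_j-\theta^j)^2+\tfrac12\|v_j\|^2+\eta\,(u_j-\theta^j)\langle\mathbf 1,v_j\rangle\Big].$$

The Hessian has eigenvalues $1$ and $1\pm8\eta=1\pm\frac1{16}$. We may thus take $\beta_{4K}=17/16$, and then $\delta_{4K}\le2/17<(2\sqrt3-3)/3$. The unconstrained minimizer has blocks $(\theta^j,0)$. It is $K$-sparse, so it equals $a^*$ and $\nabla f(a^*)=0$.

We claim that, for $0\le t\le32$, the iterate $\hat a^t$ agrees with $a^*$ on the first $t$ blocks and vanishes on the others. This is true for $t=0$. Assume it for some $t<32$. The gradient then vanishes on the first $t$ blocks and equals $-\theta^j(1,\eta\mathbf 1)$ on each block $j>t$. Since $\theta<\eta<1$, its $64$ largest entries all lie in block $t+1$ and include the coordinate $u_{t+1}$. Step 4 therefore returns the vector equal to $a^*$ on the first $t+1$ blocks and to zero elsewhere. This vector is $K$-sparse, so step 5 keeps it, which proves the claim.

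It follows that $\|\hat a^{31}-a^*\|=\theta^{32}$ and $\|\hat a^{30}-a^*\|\le2\theta^{31}$. For $i=30$, formula (10) would give $\theta\le2^{-29}$, which is false. As $\nabla f(a^*)=0$, no other constant in front of the gradient would help.

## 6 Conclusion

We proved the error bound of Dupé and Anthoine for GraSP under their hypothesis and with their constants, after two corrections without which it is false. The proof applies one inequality to the two truncations made by the algorithm. It also gives geometric convergence up to an error term for $\delta_{4K}<1/4$, allows an inexact inner minimization, and applies to operators. Whether the regularized Poisson likelihood satisfies the hypothesis, a question left open in [1], is not addressed here.
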